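# Capacity versus Navigability in Rewired Small-World Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding random edges to a ring lattice can make it navigable and never lowers its max-flow min-cut capacity. We ask whether rewiring can also provide both capacity and navigability. The lattice has $n$ nodes and a fixed even degree $k\ge4$. Each edge is rewired with a probability bounded away from one, its new offset is drawn from an arbitrary distribution, and moves that would duplicate an edge are cancelled. The probability and the distribution may depend on $n$.

For symmetric distributions the answer is negative: if decentralized search between random nodes takes subpolynomial time, then with high probability the network is disconnected. A distribution biased clockwise achieves polylogarithmic search together with capacity $k/2$, the largest capacity compatible with such search. For distributions that do not increase with distance, we determine the exact exponent of the best search time at every capacity. Connectivity alone costs $n^{W/(2W^2-1)+o(1)}$ steps, where $W=k(k+2)/8$.

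## I. Introduction

### A. Rewiring and Navigability

There are two classical ways to turn a ring lattice into a small world. One can move some of its edges [1], or keep them all and add shortcuts [2]. Kleinberg [3] showed that shortcuts with a suitable distance bias make a network *navigable*, meaning that a message finds its destination in polylogarithmically many steps using local information.

Costa and Barros [4] studied the capacity of small worlds, defined as the size of the global minimum cut. They treated uniform shortcuts, uniform rewiring and navigable shortcuts, and concluded that uniform rewiring essentially preserves capacity. The fourth combination, navigable rewiring, is the subject of this paper. *How much capacity must be given up to make a ring navigable by rewiring alone?*

The two goals compete. A search needs rewired edges to be plentiful, and it needs some of them to be short. Such edges also allow an arc of the ring to close in on itself. This happens when the edges entering the arc move elsewhere and the edges leaving it turn back inside.

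### B. Related Work

The rewiring bound in [4] places the capacity in $[(1-\epsilon)k,k]$ with $\epsilon$ of order $\sqrt{\ln n/k}$, so it gives no lower bound for fixed $k$. A variant with independent edges is treated in [5]. Fenner and Frieze [6] proved that if every node chooses $m\ge2$ uniform neighbors, the graph is $m$-connected with high probability. None of these bounds covers rewiring with a distance bias.

Greedy routing on an intact ring with harmonic shortcuts takes $\Theta(\ln^2n)$ expected steps [3], [7]. Lower bounds for more general shortcut distributions appear in [8], [9]. Aspnes, Diamadi and Shah [8] also study failures, and they distinguish one-sided from two-sided routing. The rewiring processes of [10], [11] move shortcuts and leave the lattice in place, so connectivity is automatic.

Closest in spirit is the work of Angel, Benjamini, Ofek and Wieder [12]. They show that a percolated hypercube can contain short paths that no local algorithm finds efficiently. We know of no earlier result that optimizes the search time over rewiring rules subject to a capacity constraint.

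Our search bounds build on Kleinberg's halving and deferred-decision arguments [3]. Clockwise harmonic links are used in Symphony [13], and geometrically spaced offsets in Chord [14].

### C. Our Contributions

Fix an even $k\ge4$ and put $W=k(k+2)/8$. In the model of Section II, let $\tau(c)$ be the infimum of the exponents $\tau$ such that some rewiring rule gives capacity at least $c$ and delivery within $n^\tau$ steps, both with high probability. We obtain the following values.

| Capacity | All rules | Symmetric rules | Monotone rules |
|---|---|---|---|
| $c=1$ | $0$ | between $\frac{1}{2k^22^k}$ and $\frac{4}{k2^k}$ | $\frac{W}{2W^2-1}$ |
| $2\le c\le k/2$ | $0$ | between $\frac{1}{2k^22^k}$ and $\frac{4}{k2^k}$ | $\frac1{2W-c}$ |
| $k/2<c\le k$ | $\frac1{k-c+1}$ | $\frac1{k-c+1}$ | $\frac1{k-c+1}$ |

- *A Clockwise Bias Gives Both Properties:* One rule has capacity $k/2$ and delivery time $(\ln n)^{3+o(1)}$. Any larger capacity forces polynomial time (Theorems 1 and 2).
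- *Symmetric Rewiring Cannot Give Both:* Every navigable symmetric rule disconnects the network. The best exponent compatible with connectivity is $2^{-k}$ up to polynomial factors in $k$ (Theorems 3 and 4).
- *The Exact Trade-off for Monotone Rules:* This class contains uniform rewiring and all inverse power laws. We find its exponent for every $c$ (Theorems 2 and 5). For $k=4$, capacities $1,2,3,4$ have exponents $3/17,\ 1/4,\ 1/2,\ 1$.

Section II defines the model and Section III estimates the probability of small cuts. Section IV proves the trade-offs, and Section V lists what remains open. Two lemmas on delivery time are proved in the Appendix.

## II. Classes of Rewired Networks

Throughout, $k=2m\ge4$ is fixed and $W=m(m+1)/2$. The node set is $\mathbb Z_n$, and $|x|$ is the ring distance from $x$ to $0$. For $1\le i\le m$, the *lattice edge* $(v,i)$ joins its *owner* $v$ to $v+i$. Exactly $W$ lattice edges pass over the point between two consecutive nodes. An offset $x\in\mathbb Z_n$ is *admissible* if $|x|>m$.

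**Definition 1 (Rewiring Rule).** A *rule* is a sequence $(p,\mu)=(p_n,\mu_n)$, where $0\le p_n$, $\sup_np_n<1$, and $\mu_n$ is a probability distribution on the admissible offsets. It is *symmetric* if $\mu(x)=\mu(-x)$. It is *monotone* if $\mu(x)$ is a nonincreasing function of $|x|$. We write $\nu(x)=p\mu(x)$.

**Definition 2 (Rewired Ring).** Each lattice edge is independently *marked* with probability $p$. A marked edge $(v,i)$ draws an independent offset $x$ from $\mu$ and *proposes* the pair $\{v,v+x\}$. This proposal starts at $v$, lands on $v+x$, and has length $|x|$.

The edges are then processed in a fixed order. A marked edge moves to its proposed pair, unless that pair is already an edge, in which case it stays in place. The resulting undirected graph is $G$, and its *capacity* $\kappa$ is the minimum number of edges in a cut.

The graph $G$ is simple, and every node owns $m$ of its edges. Every proposed pair and every unmarked lattice edge is an edge of $G$. A marked edge certainly moves if no other edge proposes the same pair.

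**Definition 3 (Decentralized Search).** A source $s$ and a target $t$ are chosen independently and uniformly. An algorithm knows $s$, $t$ and the rule. On visiting a node, it learns the node's neighbors and the marks and proposals of the edges that the node owns. In each step it moves the message along one edge, and it may backtrack and use randomness. A rule *delivers within $T$ steps* if some such algorithm reaches $t$ within $T$ steps with high probability.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We take $n$ large, and $C$ denotes a positive constant independent of $n$ whose value may change.

Two distributions will be used repeatedly. Each is an equal mixture of the uniform distribution on admissible offsets and a second distribution:

- for $\mu_R$, where $1\le R\le\sqrt n$, the second is proportional to $1/(|x|+R)$;
- for $\mu^+$, the second is proportional to $1/x$ on the integers $m<x<n-m$.

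Thus $\mu_R$ is monotone, while $\mu^+$ is biased clockwise.

## III. Capacity Results for Rewired Networks

### A. Preliminaries

We use three standard facts.

1. *Efron–Stein inequality* [15]. If $X$ is a function of independent variables and $X_e$ is its value after the $e$-th variable is resampled, then $\operatorname{Var}X\le\sum_eE[(X-X_e)_+^2]$.
2. *Weighted Cayley formula* [16]. The sum over all trees on $\{1,\dots,r\}$ of $\prod_{\text{edges }ii'}w_iw_{i'}$ equals $(\sum_iw_i)^{r-2}\prod_iw_i$.
3. *Edges in a cube* [17]. Any $f$ vertices of a hypercube span at most $\frac f2\log_2f$ edges. Writing coordinates in unary extends this to $f$ points of $\mathbb Z^d$.

The first lemma will produce small cuts. A *pattern* is an event that restricts the outcome of each lattice edge separately, an outcome being either "unmarked" or an offset. It has *support* $Z\subseteq\mathbb Z_n$ if, for edges owned outside $Z$, it forbids only proposals landing in $Z$. Let $\theta_e$ be the probability that edge $e$ violates its restriction.

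**Lemma 1.** *Suppose that every pattern in a family has $\sum_e\theta_e\le K$, and that no node can lie in the supports of more than $K$ patterns that occur simultaneously. Then the number $X$ of patterns that occur satisfies $P(X=0)\le2K^2/EX$.*

*Proof.* Let $D_e$ be the number of occurring patterns destroyed by resampling $e$. The support of each contains the owner of $e$ or its new landing node, so $D_e\le2K$. Also $\sum_eED_e\le K\,EX$. Hence $\operatorname{Var}X\le\sum_eED_e^2\le2K^2EX$, and Chebyshev's inequality applies. ∎

An edge that is allowed to be unmarked has $\theta_e\le p$. The restrictions on all such edges therefore hold together with probability at least $e^{-K/(1-p)}$, and cost only a constant factor.

Next we describe a set $S$ of $\ell$ nodes, where $1\le\ell\le n/2$.

- Its *runs* and *gaps* are the maximal arcs inside and outside $S$. A run is *long* if it has at least $m$ nodes. Let $u$ be the number of long runs.
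- Its *clusters* are its connected components in the original lattice. Let $r$ be their number.
- A lattice edge is an *exit* if only its owner is in $S$, and an *entry* if only its other end is in $S$. Let $b$ be the number of exits.

Translation by $i$ is a bijection, so there are also $b$ entries. The last node of each run owns an exit, so there are at most $b$ runs and at most $b$ gaps.

**Lemma 2.** *We have $b\ge mr$. If $\ell\ge m$, then also $b\ge W+(r-1)+\max\{u-1,0\}$.*

*Proof.* Suppose first that every gap has fewer than $m$ nodes. Then $r=1$ and there are at least $n/(2m)$ runs. Each run gives an exit with $i=1$, and each long run gives another with $i=2$. So $b\ge n/(2m)+u$, which suffices.

Otherwise, open the ring at a gap of at least $m$ nodes and order $S$ clockwise. The last node of each cluster owns $m$ exits, so $b\ge mr$.

Now let $\ell\ge m$. For $i\le m$, the $i$-th last node of $S$ owns at least $m-i+1$ exits, which accounts for $W$ exits. The last node of each cluster other than the final one owns at least one exit beyond this count. The last node of each long run other than the final long run owns an exit and is not among the last $m$ nodes. If it also ends a cluster, it owns $m\ge2$ uncounted exits. Adding these contributions gives the claim. ∎

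### B. Capacity Bounds for Sparse Rewiring

Call $S$ *$j$-bad* if $1\le|S|\le n/2$, the graph $G[S]$ is connected, and at most $j$ edges of $G$ join $S$ to its complement. If $\kappa\le j$, then any component of the smaller side of a minimum cut is $j$-bad.

**Lemma 3.** *Let $0<p\to0$, and let $\mu(x)\ge1/(2n)$ for all admissible $x$.*

*(a) For $0\le j<k$, $P(\kappa\le j)\le Cnp^{k-j}$.*

*(b) For $0\le j<m$, $P(\kappa\le j)\le Cnp^{2W-1-j}$.*

*(c) $P(\kappa=0)\le Cnp^{W-1}(\max_x\mu(x))^W$.*

*(d) For $b_0\ge1$, an $(m-1)$-bad set with $b\ge b_0$ exists with probability at most $n(Cp)^{b_0}$. W.h.p. there is none with $\ell>p^{-1}\ln^2n$.*

*(e) For each constant $K$, w.h.p. there is no $(m-1)$-bad set $S$ such that a cycle of $G[S]$ contains a rewired edge whose offset satisfies $\mu(x)\le Kb/n$.*

*Proof.* In a $j$-bad set, all but at most $j$ of the $2b$ exits and entries are marked. There are also $r-1$ *tree edges* whose proposals join the clusters into a tree. We take a union bound over the set, its unmarked exits and entries, and its tree edges with their offsets. Put $w=b+mp\ell$.

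*Probability of one choice.* At least $m\ell-2b+1$ edges owned by $S$ are neither exits nor tree edges. Each makes a proposal landing outside $S$ with probability at least $p/5$. Every proposed pair is an edge of $G$, so the number $Y$ of those that do is at most $mj$. Even if one of these edges is left out of the count,
$$P(Y\le mj)\le2^{mj}E\,2^{-Y}\le2^{mj}e^{-p(m\ell-2b)/10}\le C^be^{-w/10}.$$
There are at most $4^b$ choices for the unmarked exits and entries. So a given set with given tree edges and offsets $x_e$ has probability at most
$$C^be^{-w/10}\,p^{2b-j}\prod_{\text{tree edges }e}\pi_e\,\mu(x_e),$$
where $\pi_e=1$ if $e$ is an exit and $\pi_e=p$ otherwise.

*Sum over positions.* Label the clusters in all $r!$ ways, and fix the list of their shapes up to translation. Let cluster $i$ have $\ell_i$ nodes and $b_i$ exits, and put $w_i=b_i+mp\ell_i$, so that $\sum_iw_i=w$.

The configuration is determined by the position of cluster 1, a labeled tree, and three data for each tree edge: the proposing edge within its shape, the landing node within its shape, and the offset. Summing $\mu$ over the offset gives at most 1. A tree edge between clusters $i$ and $i'$ therefore contributes at most
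$$w_i\ell_{i'}+w_{i'}\ell_i\le w_iw_{i'}/p.$$
Apply Cayley's formula, and note that both $\prod_iw_i$ and $w^{r-2}/r!$ are at most $50^re^{w/50}$. One list of shapes then contributes at most
$$nC^bp^{2b-j-(r-1)}e^{-3w/50}.\tag{1}$$

*Sum over shapes.* There are at most $b$ runs, and gaps inside a cluster have fewer than $m$ nodes. A list is thus specified by one of $C^b$ words, together with the lengths of its $u$ long runs. Summing $e^{-2w/50}$ over these lengths gives at most $(C/p)^u$. Hence the lists with given $b,r,u$ contribute at most
$$nC^bp^{2b-j-(r-1)-u},\tag{2}$$
and this remains true if (1) is multiplied by $e^{w/50}$.

If $\ell\ge m$, Lemma 2 gives $b\ge W$ and shows that the exponent in (2) is at least $b+W-1-j$. These sets contribute at most $Cnp^{2W-1-j}$ in total. If $\ell<m$, then $u=0$, $b\ge m$, and the exponent is at least $b+m-j$. These sets contribute at most $Cnp^{k-j}$.

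(a) This follows because $2W-1\ge k$.

(b) A set with $\ell<m$ nodes has at least $m\ell-\binom\ell2\ge m$ edges to its complement. It cannot be $j$-bad for $j<m$, so only sets with $\ell\ge m$ matter in (b)–(e).

(c) By Lemma 2, at least $W$ exits are not tree edges. When $j=0$, each of them must land in $S$. This multiplies (1) by $(\ell\max\mu)^W\le Ce^{w/50}(\max\mu/p)^W$.

(d) For $j=m-1$ the exponent in (2) is at least $b$, which gives the first claim. If $\ell>p^{-1}\ln^2n$, the unused factor $e^{-w/50}$ is at most $e^{-(\ln^2n)/25}=o(1/n)$, which gives the second.

(e) The edge in question lies on a cycle, so the tree can be chosen to avoid it. Choosing this edge, and requiring it to land in $S$ by such an offset, multiplies (1) by at most $w\ell Kb/n\le Ce^{w/50}/(pn)$. With $j=m-1$, the total is at most $Cp^{2W-1-m}\to0$. ∎

## IV. Capacity Bounds under a Search Constraint

### A. Bounds on the Delivery Time

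The next two lemmas are proved in the Appendix. For each $h\ge0$ with $2^h<n$, let $q_h$ be the minimum of $\mu(\{x:d/2\le x\le d\})$ over the integers $d<n$ in $[2^h,2^{h+1})$. Put
$$N=\sum_h\min\{2^h,\,1/(pq_h)\}.$$

**Lemma 4.** *If $p\ln n\to0$ and $Np^W\to0$, then the rule delivers within $N\ln\ln n$ steps.*

Suppose that $\mu(x)\ge1/(C(x+R)\ln n)$ for $m<x<n-m$. This holds for $\mu_R$, and for $\mu^+$ with $R=1$. Then $1/q_h\le C(1+R/2^h)\ln n$ whenever $2^h\ge10m$, and so
$$N\le C\left(\frac{\ln^2n}{p}+\sqrt{\frac{R\ln n}{p}}\right).\tag{3}$$

Given $\eta>0$, call a proposal *faint* if its offset satisfies $\nu(x)\le\eta$. An edge created by such a proposal is also called faint.

**Lemma 5.** *Fix a symmetric rule, an algorithm, nodes $s,t$, and a set $B$ of nodes. The following hold except with probability $C(T+|B|)|B|\eta$.*

*(i) Every edge owned by $B$ that makes a faint proposal moves.*

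*(ii) During the first $T$ steps, no node of $B$ is reached for the first time along a faint edge.*

We use (ii) by *tracing back*. If $t$ is reached within $T$ steps, go from $t$ to the node from which it was first reached, and repeat. This leads to $s$ in at most $T$ moves.

### B. Bounds for Unrestricted Rules

**Theorem 1 (A clockwise bias gives capacity and navigability).** *Let $\mu=\mu^+$ and $0<p\to0$. Then $\kappa\ge k/2$ w.h.p. If $p=1/(\ln n\ln\ln n)$, the rule also delivers within $(\ln n)^{3+o(1)}$ steps.*

*Proof.* The delivery time follows from Lemma 4 and (3), since $W\ge3$.

Suppose that $S$ is $(m-1)$-bad, and direct each edge of $G$ away from its owner. Every node of $S$ has an outgoing edge inside $S$, so $G[S]$ contains a directed cycle.

By Lemma 3(d), we may assume $b<n/(2m)$. Some gap then has at least $n/(2b)>m$ nodes. Open the ring at this gap and order $S$ clockwise. The cycle has an edge from a later node to an earlier one, and the clockwise offset $x$ of this edge exceeds $n/(2b)$. The edge is therefore rewired, and $\mu^+(x)\le C/x\le2Cb/n$. Lemma 3(e) excludes this w.h.p. ∎

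Beyond $k/2$, the choice of distribution no longer helps.

**Theorem 2.** *Let $k/2<c\le k$. If a rule delivers within $n^\tau$ steps for some $\tau<1/(k-c+1)$, then $\kappa<c$ w.h.p. Some monotone rule has $\kappa\ge c$ w.h.p. and delivers within $n^{1/(k-c+1)+o(1)}$ steps.*

*Proof.* Put $T=n^\tau$. Suppose $pT\to0$ along a subsequence. Then w.h.p. no proposal starts or lands within ring distance $mT$ of $t$, and $s$ lies outside this arc, so delivery fails. Hence $p\ge1/(CT)$ and $np^{k-c+1}\to\infty$.

For each node $v$, take the following pattern with support $Z=\{v-m,\dots,v\}$. The edges $(v-i,i)$ with $1\le i\le k-c+1$ are marked, all other edges owned by $Z$ are unmarked, and no proposal lands in $Z$. All these marked edges move, leaving $v$ with degree $c-1$. The pattern has probability at least $p^{k-c+1}/C$, so by Lemma 1 it occurs for some $v$ w.h.p.

For the second statement, take $\mu_1$ and $p=n^{-1/(k-c+1)}/\ln n$. Apply Lemma 3(a), Lemma 4 and (3). ∎

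### C. Bounds for Symmetric Rules

**Theorem 3 (Navigable symmetric rewiring disconnects the ring).** *If a symmetric rule delivers within $n^\tau$ steps for some $\tau<1/(2k^22^k)$, then $\kappa=0$ w.h.p.*

*Proof.* Put $T=n^\tau$ and $\eta=n^{-1/(k2^k)}\ln n$. Call an offset $x$ *heavy* if $\nu(x)>\eta$. Call a list of offsets *separated* if its subset sums are pairwise at ring distance greater than $m$.

We first show that, for all large $n$, there is a separated list of $k$ heavy offsets. If not, pass to a subsequence and take a maximal such list $x_1,\dots,x_h$ with $h<k$. By maximality, every heavy offset has the form $\sum_ia_ix_i+y$ with $a_i\in\{-1,0,1\}$ and $|y|\le m$. So does every lattice step. Let
$$B=\Big\{t+\sum_ia_ix_i+y:\ -T\le a_i\le T,\ |y|\le mT\Big\}.$$
Then $|B|\le CT^k=o(n)$ and $T^{2k}\eta\to0$. By Lemma 5 and tracing back, w.h.p. delivery implies $s\in B$. Since $s\notin B$ w.h.p., this is a contradiction.

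Now take a separated list $x_1,\dots,x_k$ of heavy offsets. For a node $v$ and $\varepsilon\in\{0,1\}^k$, put $y_\varepsilon=v+\sum_i\varepsilon_ix_i$. Let $S$ be the set of these $2^k$ nodes, and let $Z$ be the union of the disjoint arcs $\{y_\varepsilon-m,\dots,y_\varepsilon\}$.

For $1\le i\le m$, let $\phi_i$ advance coordinates $2i-1$ and $2i$ of $\varepsilon$ one step along the cycle $00\to10\to11\to01\to00$. The pairs $\{\varepsilon,\phi_i(\varepsilon)\}$ list each edge of the $k$-cube exactly once. Consider the following pattern with support $Z$:

- for all $\varepsilon$ and $i$, the edges $(y_\varepsilon,i)$ and $(y_\varepsilon-i,i)$ propose the offset $y_{\phi_i(\varepsilon)}-y_\varepsilon$;
- no other proposal starts or lands in $Z$.

The $k2^k$ proposed pairs are distinct, so all these edges move. They include every lattice edge incident to $S$, and each new pair lies within $S$ or within $Z\setminus S$. Thus no edge joins $S$ to its complement.

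By symmetry, all the prescribed offsets are heavy. The expected number of nodes $v$ whose pattern occurs is therefore at least $n\eta^{k2^k}/C\to\infty$. Lemma 1 completes the proof. ∎

**Corollary 1.** *In the navigable rule of Theorem 1, give each proposed offset an independent random sign. The distribution of proposal lengths is unchanged, but now $\kappa=0$ w.h.p.*

*Proof.* The new rule is symmetric and still satisfies (3) with $R=1$. Apply Lemma 4 and Theorem 3. ∎

The exponential dependence on $k$ in Theorem 3 is necessary. The next construction forces any set with a small cut to have almost as many clusters as the cube above.

**Theorem 4.** *Some symmetric rule has $\kappa\ge k/2$ w.h.p. and delivers within $n^{4/(k2^k)+o(1)}$ steps.*

*Proof.* Put
$$b_0=m2^{k-1},\qquad p=\frac{n^{-1/b_0}}{\ln n},\qquad \ell_0=\frac{\ln^2n}{p},\qquad D=\ell_0(\ln n)^{2^k+1}.$$
For each integer $i$ with $D\le(5/4)^i\le5n/8$, choose an integer $x_i\in[(5/4)^i,(5/4)^{i+1})$, in such a way that
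$$\Big|\sum_ia_ix_i\Big|>4m\ell_0\quad\text{for all integer vectors }a\text{ with }0<\|a\|_1\le2^k.\tag{4}$$
Such a choice exists. Under independent uniform choices, each of the $O((\ln n)^{2^k})$ vectors violates (4) with probability $O(\ell_0/D)$.

Let $\mu$ be the equal mixture of the uniform distribution on admissible offsets and the uniform distribution on the offsets $\pm x_i$. Every interval $[d/2,d]$ with $2D\le d<n$ contains some $x_i$. Hence $N\le C(D+p^{-1}\ln^2n)$, and Lemma 4 gives the delivery time.

By Lemmas 2, 3(d) and 3(e), w.h.p. every $(m-1)$-bad set $S$ has $r<2^{k-1}$ and $\ell\le\ell_0$, and every rewired edge on a cycle of $G[S]$ has an offset $\pm x_i$. We show that no such set exists.

Direct edges away from their owners. Let $S'$ be a strongly connected component of $G[S]$ with no outgoing edge to the rest of $S$. At most $m-1$ edges owned by $S'$ leave it, and every edge inside $S'$ lies on a cycle.

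Fix $v_0\in S'$. Any $v\in S'$ can be reached from $v_0$ by steps $\pm x_i$ and steps of the original lattice inside $S$, entering each cluster at most once. So
$$v=v_0+\sum_ia_ix_i+y,\qquad \|a\|_1<r,\quad -m\ell\le y\le m\ell.$$
By (4), this representation is unique even among those with $\|a\|_1\le r$ and $-2m\ell_0\le y\le2m\ell_0$. It follows that, inside $S'$, a directed lattice edge increases $y$, while a rewired edge preserves $y$ and changes one coordinate of $a$ by $\pm1$. It also follows that nodes of $S'$ in the same cluster have the same vector $a$.

Let $F$ be the set of nodes of $S'$ with the largest $y$, and let $f=|F|$. These nodes have distinct vectors $a$, so $f\le r$. An edge owned by $F$ that stays in $S'$ is rewired and stays in $F$. The bound on edges in a cube gives
$$\tfrac f2\log_2f\ge mf-(m-1).$$
Thus $f\ge2$ and $\log_2f>k(1-1/f)$. This gives first $f>2^m\ge k$, and then $f>2^{k-1}>r$, a contradiction. ∎

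### D. The Exact Trade-off for Monotone Rules

For a monotone rule, define
$$\rho=\sum_{|x|>2m}\nu(x),\qquad L=\lceil1/\rho\rceil+6m,\qquad \sigma=\sum_{2m<|x|\le L}\nu(x),\qquad \delta=\sigma\rho.$$
We have $\sigma\le\sqrt\delta$. By monotonicity, $\nu(x)\le\sigma/(L-2m)\le\delta$ whenever $|x|>L$. So with $\eta=\delta$, all proposals longer than $L$ are faint.

Fast search imposes three constraints on these quantities.

**Lemma 6.** *If a monotone rule delivers within $T=n^\tau$ steps, where $0\le\tau<1$, then*
$$\rho\ge\frac1{CT},\qquad\delta\ge\frac1{CT^2},\qquad\frac{\delta}{\rho^W}\ge\frac1{CT\ln n}.$$

*Proof.* In each case we suppose that the bound fails along a subsequence.

Let $B$ be the arc of radius $2mT$ around $t$. W.h.p. $s\notin B$. If $\rho T\to0$, then w.h.p. no edge longer than $2m$ meets $B$, and delivery fails.

Suppose $\delta T^2\to0$. Then $\sigma T\to0$, so w.h.p. no proposal with length in $(2m,L]$ meets $B$. By Lemma 5, w.h.p. every visited node of $B$ is first reached along an edge of length at most $2m$. Tracing back gives $s\in B$, a contradiction.

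Finally, put $D=\lceil\rho^{-W}\ln n\rceil$ and suppose $\delta TD\to0$. The second bound gives $D=o(T)$, and hence $\sigma D\to0$. Now let $B$ be the arc of radius $D$ around $t$. W.h.p. $s\notin B$, no proposal with length in $(2m,L]$ meets $B$, and both conclusions of Lemma 5 hold.

Say that there is a *barrier* at $y$ if the $W$ lattice edges passing between $y$ and $y+1$ make proposals longer than $2m$, and all other edges owned by $y-2m+1,\dots,y+2m$ are unmarked. This has probability at least $\rho^W/C$, independently at positions $4m$ apart. So w.h.p. $B$ contains a barrier on each side of $t$.

By Lemma 5(i), the marked edges of these barriers move, so no edge of length at most $2m$ crosses them. The message must therefore first enter the arc between the barriers along a faint edge. This contradicts Lemma 5(ii). ∎

The same quantities control whether an arc can close in on itself.

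**Lemma 7.** *Consider a monotone rule with $n\rho\to\infty$, and let $0\le j<m$. If $n\rho^{j-1}\delta^{W-j}\to\infty$, then $\kappa\le j$ w.h.p.*

*Proof.* Let $S$ be an arc with $2L\le|S|<3L$, and let $Z$ be $S$ extended by $3m$ nodes at each end. Designate all $W$ entries of $S$ and a fixed choice of $W-j$ exits, including an exit with $i=m$. Define a pattern with support $Z$ as follows.

- Each designated edge $(v,i)$ proposes an offset $-d$ with $d\in\{m+1+i,\ 2m+1+i,\dots\}$. We require $d\le L$ for an exit and $d<n/2$ for an entry.
- All other edges owned by the $3m$ nodes on each side of each end of $S$ are unmarked.
- No other proposal longer than $2m$ starts or lands in $Z$.

Designated edges with the same owner use different residues modulo $m$. No designated pair is proposed from its other end: all designated proposals point counterclockwise, and other proposals are excluded by the second condition if $d\le2m$ and by the third if $d>2m$. So all designated edges move. The exits land in $S$, and the entries land outside $S$ because $L=o(n)$. No other proposal crosses the cut, which therefore has exactly $j$ edges.

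Split the lengths greater than $2m$ into consecutive blocks of $m$. By monotonicity, the successive terms of each progression above have at least the average weight of the successive blocks. A designated exit thus meets its restriction with probability at least $\sigma/(2m)$, and an entry with probability at least $\rho/(3m)$. Also $\sum_e\theta_e=O(1+\rho L)=O(1)$. There are $nL$ patterns, so
$$EX\ge nL\rho^W\sigma^{W-j}/C\ge n\rho^{j-1}\delta^{W-j}/C\to\infty.$$

It remains to bound overlaps. The nodes that make a proposal longer than $2m$ divide the ring into intervals. A designated edge with $i=m$ makes such a proposal. So the arc of an occurring pattern agrees with one of these intervals, up to $m$ nodes at each end. Each node therefore lies in the supports of $O(1)$ occurring patterns, and Lemma 1 applies. ∎

**Theorem 5 (Exact trade-off).** *Put $\tau_1=W/(2W^2-1)$, and put $\tau_c=1/(2W-c)$ for $2\le c\le k/2$. Let $1\le c\le k/2$. If a monotone rule delivers within $n^\tau$ steps for some $\tau<\tau_c$, then $\kappa<c$ w.h.p. Some monotone rule has $\kappa\ge c$ w.h.p. and delivers within $n^{\tau_c+o(1)}$ steps.*

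*Proof.* Put $T=n^\tau$ and $j=c-1$. Lemma 6 gives $n\rho\to\infty$. For $j\ge1$, it also gives
$$\rho^{j-1}\delta^{W-j}\ge T^{-(j-1)-2(W-j)}/C=T^{-(2W-c)}/C.$$
For $j=0$, it gives
$$\rho^{-1}\delta^W=(\delta/\rho^W)^{1/W}\,\delta^{W-1/W}\ge\frac{T^{-(2W-1/W)}}{C\ln n}.$$
In both cases Lemma 7 applies, and $\kappa<c$ w.h.p.

To attain the exponent for $c\ge2$, take $\mu_1$ and $p=n^{-\tau_c}/\ln n$. Apply Lemma 3(b), Lemma 4 and (3).

For $c=1$, take $\mu_R$ with
$$p=\frac{n^{-1/(2W^2-1)}}{\ln n},\qquad R=\frac{p^{1-2W}}{\ln^3n}.$$
Then $1\le R\le\sqrt n$ and $\max\mu_R\le C/R$. Lemma 3(c) gives
$$P(\kappa=0)\le Cnp^{2W^2-1}(\ln n)^{3W}=C(\ln n)^{3W+1-2W^2}\to0.$$
By (3), $N\le Cp^{-W}/\ln n$. Lemma 4 then gives delivery within $p^{-W}=n^{\tau_1+o(1)}$ steps. ∎

## V. Concluding Remarks

At bounded degree, adding and rewiring edges behave very differently once search is taken into account. Symmetric shortcuts make the ring navigable at no cost in capacity, whereas navigable symmetric rewiring disconnects it. A clockwise bias avoids this because a set with fewer than $k/2$ edges to its complement contains a directed cycle. That cycle must wind around the ring, which a small set can do only through an improbable edge.

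Three questions remain open. The two bounds on the symmetric exponent differ by a factor of $8k$. We have not shown that capacity $k/2$ is compatible with the $O(\ln^2n)$ delivery time available with added shortcuts. Finally, our results are for fixed $k$, and it would be of interest to know how fast $k$ must grow before symmetric rewiring can be both connected and navigable.

## Appendix: Proofs of the Bounds on the Delivery Time

*Proof of Lemma 4.* At a node whose clockwise distance to $t$ is $d\ge1$, call a proposal *useful* if its offset lies in $[d/2,d]$. Define an ideal route from $s$ to $t$. At node $v$, it follows the first useful proposal of $v$ if there is one, and otherwise goes to $v+1$, whether or not that edge is present.

The route never passes $t$ and never repeats a node. While $d\in[2^h,2^{h+1})$, each new node has a useful proposal with probability at least $pq_h$, and following it takes $d$ below $2^h$. So the route has expected length at most $N$. It consists of $O(\ln n)$ arcs $[v,z]$ joined by jumps.

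Condition on the route. The edges owned by $[v,z)$ remain independent, and each is marked with probability at most $p$. We claim that $z$ can be reached from $v$ along unmarked clockwise edges, except with probability $C(p+(z-v)p^W)$.

Divide $[v,z)$ into blocks of $2m$ nodes, merging any remainder into the last block. A shorter arc forms a single block. Call a block *clean* if it owns no marked edge. Except with the stated probability, the first and last blocks are clean, and every string of at most $W$ consecutive blocks owns fewer than $W$ marked edges. Fewer than $W$ marked edges then lie between any two successive clean blocks.

The lattice edges along the arc split into $W$ edge-disjoint paths, one for each step $i\le m$ and each residue modulo $i$. If one of the first $m$ nodes of a clean block is reachable, then so are its last $m$ nodes. Each of the $W$ paths leads from one of these nodes to one of the first $m$ nodes of the next clean block, and at least one path is unmarked in between. Induction proves the claim.

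Hence all arcs of the route can be crossed, except with probability $C(p\ln n+Np^W)=o(1)$.

The algorithm works as follows. From $v$, it runs depth-first searches along unmarked clockwise edges in windows of $1,2,4,\dots$ nodes, never passing $t$. It stops after the first window in which it finds $t$ or a node with a useful proposal. It moves to the earliest such node and, unless that node is $t$, takes the jump and repeats.

When all arcs can be crossed, this earliest node is $z$, and finding it costs $O(z-v+1)$ steps. The total cost is thus at most a constant times the length of the ideal route. Markov's inequality finishes the proof. ∎

*Proof of Lemma 5.* The probability that some faint proposal has both ends in $B$ is at most $m|B|^2\eta$. By symmetry, the probability that some faint proposal starting in $B$ shares its pair with another proposal is at most $2m^2|B|\eta$. We count both events as exceptional. Outside them, (i) holds.

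Let $\lambda$ be the probability that a given edge makes a faint proposal, and put $M=(m+1)T$. If $\lambda<2M\eta$, we also count as exceptional the event that any faint proposal starts in $B$. Its probability is at most $2m|B|M\eta$.

Fix the algorithm's random choices and expose the graph gradually, without conditioning on the exceptional events. At the start, reveal the outcomes of the edges owned by $B$, except that for a faint proposal we reveal only that it is faint. Reveal also all proposals landing in $B$ that are not faint.

To *probe* a node is to reveal the outcomes of its edges and all proposals landing on it. When the message visits $z$, probe $z$ and those of $z-1,\dots,z-m$ that lie outside $B$. If (i) holds, this determines everything the algorithm learns at $z$, including which of the edges $(z-i,i)$ have moved. We simulate the algorithm as if (i) held, so the simulation is exact outside the exceptional events. It uses at most $M$ probes, and it probes a node of $B$ only on visiting it.

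Suppose that (ii) fails outside the exceptional events. Then the message first reaches some $z\in B$ along a faint edge from some $v\notin B$. Since $z$ has not yet been probed, the proposal that created this edge was first revealed in full by the probe of $v$.

We bound the chance that the probe of a new node $v\notin B$ reveals a new faint proposal between $v$ and $B$. Given the history, the unrevealed outcomes are independent.

- An unrevealed edge of $v$ is conditioned only on avoiding certain proposals. It makes a faint proposal into $B$ with probability at most $|B|\eta/(1-p)$.
- An unrevealed faint proposal starting in $B$ is conditioned only on missing at most $M$ nodes. If $\lambda\ge2M\eta$, it lands on $v$ with probability at most $\eta/(\lambda-M\eta)\le2\eta/\lambda$. If $\lambda<2M\eta$, its existence is already exceptional.

The expected number of faint proposals starting in $B$ is $m|B|\lambda$. Summing over the probes gives a probability of at most $CM|B|\eta$, as required. ∎
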